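# Backseat Driving: A Short Proof that CGD Is Not Higher-Order LOLA

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with Opponent-Learning Awareness (LOLA) and Competitive Gradient Descent (CGD) both let players anticipate each other's learning steps. Willi et al. (2022) showed that the two methods nevertheless differ: the series expansion of CGD is higher-order LookAhead rather than higher-order LOLA (HOLA), and CGD is not *consistent* under mutual opponent shaping. Their proof is by contradiction and rests on two limit theorems. First, we replace it by a direct calculation in the game $L^1=y$, $L^2=xy$, where the CGD series stops after one term and HOLA is constant from order two onwards. Player 1's update is $0$ under CGD and $\alpha^2$ under HOLA. This separates the methods at every point, for every look-ahead rate $\alpha>0$ and at every order from one to infinity, for exact and Taylor LOLA at once. Second, we give short proofs of the other four propositions in the body of their paper. Finally, we sharpen one of these: in the Tandem game, a linear consistent update can preserve a stable fixed point only if $\alpha=1/2$.

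## 1. Introduction

When several agents learn at once, each faces a loss that moves as the others update. An agent can respond in two ways. It can *predict* the opponent's next step and adapt to it, as in LookAhead (Zhang & Lesser, 2010). It can also *shape* that step, by using the dependence of the step on its own parameters, as in LOLA (Foerster et al., 2018). Either kind of reasoning can be nested to any depth.

Schäfer & Anandkumar (2019) proposed CGD, which sums such a nested hierarchy in closed form, and suggested that its partial sums are the higher orders of LOLA. Willi et al. (2022) refuted this in the paper that introduced Consistent LOLA (COLA). That paper has five propositions in its body and labels none a theorem. We take the refutation, their Proposition 4.4, as its main result: it has the longest proof and heads their conclusion. We also prove the other four, numbered as they are there.

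**Contributions.** Our main contribution is a simpler proof of Proposition 4.4 (Section 4.2 and Appendix B). The original argument works in the Tandem game. After a first-order comparison, it supposes that CGD and HOLA agree at all orders. It deduces from a Neumann series that HOLA and its derivatives converge for $\alpha<1/2$, and applies two limit theorems, one exact and one Taylor, to conclude that CGD is consistent. It then computes CGD and refutes the two versions of consistency separately.

We choose a game in which both hierarchies terminate and the exact and Taylor versions coincide. No convergence estimate, limit theorem or contradiction is then needed, and all the negative claims can be read off one line. The conclusion is also stronger, since it holds at each order, for all $\alpha>0$, and with no exceptional set of parameters.

In Section 4.1, we show that the two limit theorems, which we no longer need, follow from a single appeal to continuity. In Section 4.3, we treat the three propositions on solutions of the consistency equations. All proofs use only elementary calculus and linear algebra, and none relies on a cited result.

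## 2. Related work

The closest work is Willi et al. (2022). The definition of consistency, the five propositions in their original form, and the explicit solutions in Propositions 4.5 and 4.7 are theirs. We are not aware of a later proof of their Proposition 4.4.

Letcher et al. (2019) isolated the shaping term that distinguishes LOLA from LookAhead at first order, and introduced the Tandem game and Stable Opponent Shaping (SOS). Our counterexample is built so that this term makes up the whole of player 1's update at every order. To arrange this, we give player 1 a loss that depends only on the opponent's parameter. Such payoffs are called *nonstrategic* by Candogan et al. (2011).

Schäfer & Anandkumar (2019) already read the CGD series as a Richardson iteration. This reading gives the positive half of Proposition 4.4, for which our argument is that of Willi et al. in shorter form. Liu & Pavel (2022) study the corresponding hierarchy without Taylor expansion, and obtain CGD as a first-order approximation of its limit. Their players do not differentiate through the opponent's step. Lastly, the use of complex eigenvalues to analyze rotational game dynamics, as in Appendix E, is standard (e.g., Mescheder et al., 2017).

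## 3. Background

### 3.1. Differentiable games

**Definition 3.1** (Differentiable games; Balduzzi et al., 2018). A two-player differentiable game is a pair of $C^2$ losses $L^1,L^2$ of $\theta=(\theta_1,\theta_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Player $i$ chooses $\theta_i$ and seeks to minimize $L^i$. The other player is denoted $-i$.

Write $\nabla_i$ for the gradient or Jacobian with respect to $\theta_i$, and $\nabla_{ij}$ for the $d_i\times d_j$ block of the Hessian. Set

$$
\xi=\begin{pmatrix}\nabla_1L^1\\ \nabla_2L^2\end{pmatrix},\qquad
H_o=\begin{pmatrix}0&\nabla_{12}L^1\\ \nabla_{21}L^2&0\end{pmatrix}.
$$

An *update* $f=(f_1,f_2)$ defines the iteration $\theta\mapsto\theta+f(\theta)$. Following Willi et al., we call affine updates *linear*. A *stable fixed point* (SFP) is a point $\bar\theta$ where $\xi=0$ and $\nabla\xi$ is positive semidefinite. The update $f$ *preserves* $\bar\theta$ if $f(\bar\theta)=0$. When $d_1=d_2=1$, we write $\theta=(x,y)$.

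### 3.2. LOLA

Fix a look-ahead rate $\alpha>0$. A player who expects the opponent to use the update $f_{-i}$ responds with one of

$$
\begin{aligned}
\Psi_i(f)&=-\alpha\nabla_i\big(L^i(\theta_i,\theta_{-i}+f_{-i}(\theta))\big)&&\text{(exact LOLA)},\\
\Phi_i(f)&=-\alpha\nabla_i\big(L^i+(\nabla_{-i}L^i)^\top f_{-i}\big)&&\text{(Taylor LOLA)}.
\end{aligned}
$$

In both, the derivative passes through $f_{-i}$; this is opponent shaping. If each loss is affine in the opponent's parameters, the Taylor expansion is exact and $\Psi=\Phi$.

Holding $f_{-i}$ constant while differentiating in $\Phi_i$ removes the shaping and gives

$$
\Lambda(f)=-\alpha(\xi+H_of)\qquad\text{(LookAhead)}.
$$

All three operators send $0$ to the naive update $-\alpha\xi$. A second application gives exact LOLA, Taylor LOLA and LookAhead respectively. SOS uses $p\,\Phi(-\alpha\xi)+(1-p)\,\Lambda(-\alpha\xi)$, with a weight $p\in[0,1]$ chosen anew at each step. LookAhead of order $n$ is $\Lambda^{n+1}(0)$.

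### 3.3. CGD

The CGD update and its series expansion of order $n$ are

$$
\mathrm{CGD}=-\alpha(I+\alpha H_o)^{-1}\xi,\qquad
\mathrm{CGD}n=-\alpha\sum_{k=0}^n(-\alpha H_o)^k\xi .
$$

The case $n=1$ is Linearized CGD (LCGD).

## 4. Method and theory

We first define infinite-order LOLA and consistency, then state the main result, and end with the results on consistent updates. The main result does not depend on any of the others.

### 4.1. Limits of higher-order LOLA

Exact HOLA$n$ is $h^n=\Psi^{n+1}(0)$ and Taylor HOLA$n$ is $h^n=\Phi^{n+1}(0)$, whenever the required derivatives exist. Thus $h^0$ is naive learning and $h^1$ is LOLA.

**Definition 4.1** (iLOLA). Exact or Taylor *infinite-order LOLA* (iLOLA) is the pointwise limit of the corresponding sequence $h^n$, when this limit exists.

**Definition 4.2** (Consistency). An update $f$ is *consistent* if $\Psi(f)=f$, and *Taylor consistent* if $\Phi(f)=f$.

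**Proposition 4.3.** *Suppose that the exact HOLA updates satisfy $h^n\to h$ and $\nabla_ih^n_{-i}\to\nabla_ih_{-i}$ pointwise, for $i=1,2$. Then $h$ is consistent. If the Taylor HOLA updates satisfy the same hypotheses, their limit is Taylor consistent.*

*Proof.* See Appendix A. ∎

### 4.2. CGD differs from LOLA at every order

Consider the **Backseat game**

$$
L^1(x,y)=y,\qquad L^2(x,y)=xy .
$$

Player 1 is a backseat driver, who cares only about where player 2 goes and can act only on player 2's incentives. Predicting the driver's next move gives player 1 no reason to do anything. Shaping that move does.

**Proposition 4.4.** *Let $\alpha>0$.*

1. *In every game, $\mathrm{CGD}n$ equals LookAhead of order $n$ for all $n\ge0$. In particular, LCGD is LookAhead and has no opponent shaping.*
2. *In the Backseat game, CGD and iLOLA both exist. At every point, and for both the exact and the Taylor version:*
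   - *$\mathrm{CGD}n\ne\mathrm{HOLA}n$ for all $n\geq1$, so in particular $\mathrm{LCGD}\neq\mathrm{LOLA}$;*
   - *$\mathrm{CGD}\ne\mathrm{iLOLA}$;*
   - *CGD violates the consistency equations.*

*Proof.* See Appendix B. Part 1 is the recursion for a geometric sum. For part 2, we have $H_o\xi=0$, so every order of CGD is the naive update $(0,-\alpha x)$. HOLA moves from there to $(\alpha^2,-\alpha x)$ and then to $(\alpha^2,-\alpha x-\alpha^3)$, where it stays. ∎

The example reflects a general obstruction. In any game, adding a term $c^\top\theta_2$ to $L^1$ leaves $\xi$ and $H_o$, and hence CGD, unchanged. But it adds $-\alpha(\nabla_1f_2)^\top c$ to both $\Psi_1(f)$ and $\Phi_1(f)$. So at any point where the CGD update $g$ is differentiable with $\nabla_1g_2\neq0$, consistency fails for all $c$ outside some proper affine subspace. The Backseat game arises in this way from the losses $(0,xy)$, with $c=1$.

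### 4.3. Theoretical results for COLA

COLA trains neural networks to solve $\Psi(f)=f$. The remaining results concern exact solutions of this equation in two games.

First, the **Tandem game** (Letcher et al., 2019) has losses $L^1=s^2-2x$ and $L^2=s^2-2y$, where $s=x+y$. Here $\xi=2(s-1)(1,1)^\top$, so the SFPs form the line $s=1$. Willi et al. verify the following for $\alpha=1$ and state formulas for the general case.

**Proposition 4.5.** *For every $\alpha>0$, the Tandem game has at least two linear consistent updates.*

Second, they show that at $\alpha=1$ some consistent update preserves no SFP, and that for every $\alpha>0$ a linear consistent update preserves at most one. We determine exactly when one is preserved.

**Proposition 4.6.** *For every $\alpha>0$, the Tandem game has a consistent update that preserves no SFP. A linear consistent update $f$ preserving a given SFP $\bar\theta$ exists if and only if $\alpha=1/2$, and then $f(\theta)=\bar\theta-\theta$. In particular, no linear consistent update preserves two SFPs.*

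Third, consistency has a benefit in the **Hamiltonian game** $L^1=xy=-L^2$ (Balduzzi et al., 2018).

**Proposition 4.7.** *In the Hamiltonian game with $\alpha>1$, the iterates of LOLA and SOS tend to infinity from every nonzero starting point. For every $\alpha>0$, there is exactly one linear consistent update. Its iterates tend to the origin from every starting point, with a contraction factor that strictly decreases in $\alpha$.*

These three propositions are proved in Appendices C, D and E.

## 5. Conclusion and Future Work

We reproved the separation between CGD and higher-order LOLA by a finite calculation, using a game in which one player's entire update is due to shaping. We also gave short proofs of the accompanying results on consistency.

Our sharpened result for the Tandem game uses linearity to pass from a derivative vanishing at one point to its vanishing everywhere. We have not determined which SFPs nonlinear consistent updates can preserve. Nor do we address the existence of consistent updates in general games, a question raised by Willi et al.

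## A. Proof of Proposition 4.3

Fix $\theta$ and $i$, and put $v=f_{-i}(\theta)$ and $J=\nabla_if_{-i}(\theta)$. The chain and product rules give

$$
\begin{aligned}
\Psi_i(f)(\theta)&=-\alpha\big[(\nabla_iL^i)(\theta_i,\theta_{-i}+v)+J^\top(\nabla_{-i}L^i)(\theta_i,\theta_{-i}+v)\big],\\
\Phi_i(f)(\theta)&=-\alpha\big[\nabla_iL^i(\theta)+\nabla_{i,-i}L^i(\theta)\,v+J^\top\nabla_{-i}L^i(\theta)\big].
\end{aligned}
$$

Both right-hand sides are continuous in $(v,J)$. By hypothesis, the pair $(v,J)$ for $h^n$ converges to the pair for $h$. Letting $n\to\infty$ in $h_i^{n+1}(\theta)=\Psi_i(h^n)(\theta)$ therefore gives $h_i(\theta)=\Psi_i(h)(\theta)$, and likewise for $\Phi$. ∎

## B. Proof of Proposition 4.4

**The CGD series is LookAhead.** Since $\Lambda(f)=-\alpha\xi+(-\alpha H_o)f$, induction on $n$ gives

$$
\Lambda^{n+1}(0)=\sum_{k=0}^n(-\alpha H_o)^k(-\alpha\xi)=\mathrm{CGD}n .
$$

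**CGD in the Backseat game.** For $L^1=y$ and $L^2=xy$, we have

$$
\xi=\begin{pmatrix}0\\x\end{pmatrix},\qquad H_o=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad H_o\xi=0 .
$$

The matrix $I+\alpha H_o$ has determinant $1$ and fixes $\xi$. Hence $\mathrm{CGD}=\mathrm{CGD}n=(0,-\alpha x)$ for all $n\geq0$.

**HOLA in the Backseat game.** Each loss is affine in the opponent's parameter, so

$$
\Psi(f)=\Phi(f)=-\alpha\big(\partial_xf_2,\;\;x+f_1+y\,\partial_yf_1\big).
$$

Applying this operator four times, starting from $0$, gives

$$
0\;\mapsto\;\underbrace{(0,\,-\alpha x)}_{h^0\,=\,\mathrm{CGD}}\;\mapsto\;\underbrace{(\alpha^2,\,-\alpha x)}_{h^1}\;\mapsto\;\underbrace{(\alpha^2,\,-\alpha x-\alpha^3)}_{h^2}\;\mapsto\;h^2 .
$$

So $h^n=h^2$ for all $n\ge2$, and iLOLA exists and equals $h^2$. The first coordinate is $\alpha^2\neq0$ for iLOLA and for every HOLA$n$ with $n\ge1$, whereas it is $0$ for CGD and for every CGD$n$. The second arrow shows that CGD violates both the exact and the Taylor consistency equations at every point. ∎

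## C. Proof of Proposition 4.5

In the Tandem game, the consistency equations read

$$
\begin{aligned}
f_1&=-2\alpha\big[(1+\partial_xf_2)(s+f_2)-1\big],\\
f_2&=-2\alpha\big[(1+\partial_yf_1)(s+f_1)-1\big].
\end{aligned}\tag{1}
$$

The equation $2\alpha u^2+u=1$ has two distinct real roots, and neither is $0$ or $1$. For either root, set

$$
f_1=f_2=u(s+2\alpha)-s. \tag{2}
$$

Both right-hand sides of (1) then equal

$$
-2\alpha u^2(s+2\alpha)+2\alpha=(u-1)(s+2\alpha)+2\alpha=u(s+2\alpha)-s .
$$

The two roots thus give two distinct linear consistent updates. ∎

## D. Proof of Proposition 4.6

On the line $s=1$, the functions (2) take the value $(u-1)+2\alpha u=2\alpha u(1-u)\neq0$. So neither of these updates preserves any SFP.

Now let $f$ be linear and consistent, and suppose it vanishes at an SFP $\bar\theta=(\bar x,\bar y)$. Evaluating (1) at $\bar\theta$ gives $\partial_xf_2=\partial_yf_1=0$ there, and hence everywhere by linearity. The equations reduce to

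$$
f_1=-2\alpha(s+f_2-1),\qquad f_2=-2\alpha(s+f_1-1).
$$

Differentiating in $y$, the first gives $\partial_yf_2=-1$ and the second gives $\partial_yf_2=-2\alpha$. Thus $\alpha=1/2$ and $f_2=\bar y-y$, and by symmetry $f_1=\bar x-x$. This update vanishes only at $\bar\theta$.

Conversely, take $\alpha=1/2$ and $f(\theta)=\bar\theta-\theta$ with $\bar x+\bar y=1$. The first right-hand side of (1) is $1-\bar y-x=f_1$, and the second equation holds by symmetry. ∎

## E. Proof of Proposition 4.7

In the Hamiltonian game,

$$
\Psi(f)=\Phi(f)=\alpha\big(-y-f_2-x\,\partial_xf_2,\;\;x+f_1+y\,\partial_yf_1\big), \tag{3}
$$

and $\Lambda(f)$ is the same expression without the two derivative terms. Write $z=x+\mathrm iy$.

**Divergence of LOLA and SOS.** The naive update is $(-\alpha y,\alpha x)$. By (3), a step with weight $p$ is therefore

$$
z\mapsto\big(1-(1+p)\alpha^2+\mathrm i\alpha\big)z,
$$

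where $p=1$ for LOLA. Whatever $p$ is, the multiplier has imaginary part $\alpha$, so its modulus is at least $\alpha$. Hence $|z_n|\ge\alpha^n|z_0|\to\infty$ when $\alpha>1$ and $z_0\ne0$.

**Convergence of the consistent update.** Let $f=(ax+by+c,\;a'x+b'y+c')$. By (3), consistency is equivalent to three decoupled systems,

$$
\begin{cases}a=-2\alpha a'\\ a'=\alpha(1+a)\end{cases}\qquad
\begin{cases}b=-\alpha(1+b')\\ b'=2\alpha b\end{cases}\qquad
\begin{cases}c=-\alpha c'\\ c'=\alpha c.\end{cases}
$$

With $t=1/(1+2\alpha^2)$, their unique solution is $1+a=1+b'=t$, $a'=-b=\alpha t$ and $c=c'=0$. The consistent step is thus $z\mapsto t(1+\mathrm i\alpha)z$, whose multiplier has squared modulus

$$
t^2(1+\alpha^2)=\tfrac12(t+t^2).
$$

Since $t$ lies in $(0,1)$ and strictly decreases in $\alpha$, so does this quantity. ∎

**Remark.** In this game, CGD is linear with first coordinate $-\alpha(y+\alpha x)/(1+\alpha^2)$. Its coefficient of $y$ differs from $b=-\alpha/(1+2\alpha^2)$. So CGD also fails Definition 4.2 in a zero-sum game, for every $\alpha>0$.
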